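# Entropy Search Is Near-optimal: Bayesian Active Learning with Arbitrarily Correlated Gaussian Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian active learning and experimental design when test outcomes remain correlated even after the hidden root-cause is given. This happens under Gaussian process priors, and whenever tests share a source of noise. Existing approximation guarantees for noisy Bayesian identification assume conditional independence, and restoring it by discretization costs a factor polynomial in the dimension.

We prove that in Gaussian models, greedily maximizing information about the root-cause (*entropy search*) is competitive with the optimal adaptive policy. Suppose the root-cause records which of $n$ convex cells contains the latent vector, for example which of $n$ actions is best. If some policy attains error $\delta$ with $k$ tests, then entropy search attains error $(1+\varepsilon)\delta$ with $O(\kappa k\varepsilon^{-2}\log\frac n\delta\log\frac2\delta)$ tests. Here $\kappa$ is one plus the largest signal-to-noise ratio of a single test. The bound has no other dependence on the dimension, the number of tests or their correlations. The analysis rests on a pointwise inequality showing that conditioning a Gaussian on a convex set acts like a shift. We also obtain guarantees for arbitrary bounded losses, for level set estimation, and for simple regret in Bayesian optimization.

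## 1 Introduction

In sequential information gathering, a learner performs costly, noisy tests in order to determine an unknown quantity. Given a prior, the best policy solves a dynamic program that is far too large to compute. Practice therefore relies on myopic rules. The best known of these picks the test with the largest mutual information with the quantity of interest (Lindley, 1956). A basic question is how much such a rule loses against optimal planning.

Answers are available when tests are *conditionally independent* given a finite hidden variable. Chen et al. (2015) analyze the most informative policy in that setting. Golovin et al. (2010) treat targets that are functions of a hidden root-cause, with noise-free tests. Chen, Hassani and Krause (2016) add persistent, independent bit flips. Their ECED algorithm is within a factor $O(c^{-1}\log^2\frac{kn}\delta\log^2\frac n\delta)$ of an optimal policy with a smaller error, where $n$ counts root-causes and $c$ measures the noise level.

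Many models in daily use have no small hidden variable of this kind. Suppose a physician must choose among $n$ treatments, and both their benefits and the laboratory readings depend on a $d$-dimensional physiological state. Knowing the best treatment does not make the readings independent. Doing so requires a discretization of the whole state, which in general has $e^{\Omega(d)}$ values. The guarantees above then become polynomial in $d$, and the algorithms exponential. The same obstacle arises in Bayesian optimization, where the most informative policy is called entropy search (Villemonteix et al., 2009; Hennig and Schuler, 2012). To our knowledge, no efficient policy was known to be competitive with the Bayes-optimal one for general correlated Gaussian priors.

**Our Contribution.** We show that in Gaussian models, *convexity* of the root-cause cells can replace conditional independence (§2). Entropy search matches the error of the optimal adaptive policy up to a factor $1+\varepsilon$, with an overhead in cost that is free of the dimension (§3). For constant $\kappa$, $\varepsilon$ and $\delta$, the overhead is $O(\log n)$.

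The main step is to rule out hidden complementarities. Whenever $k$ adaptive tests reveal a constant amount about the root-cause, a single test already reveals $\Omega(1/(\kappa k))$ nats (§4). This holds even though adaptive policies can be exponentially cheaper than fixed designs. We then give a second myopic rule that competes with the optimal policy in simple regret (§5). Full proofs, and examples showing the limits of these results, appear in the appendix.

## 2 Preliminaries and Problem Statement

**The Basic Model.** The hidden state consists of a finitely valued variable $J$ with known distribution and an independent vector $W\sim N(0,I_d)$. Test $e\in\{1,\dots,m\}$ has unit cost and outcome
$$X_e=x_{J,e}+\langle a_e,W\rangle+\xi_e .$$
The numbers $x_{j,e}$ and vectors $a_e$ are known, and the $\xi_e$ are independent standard normal variables. Noise is persistent, so each test is performed at most once. A repeatable test is represented by copies. We set
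$$\kappa\triangleq 1+\max_e\|a_e\|^2 .$$

For each value of $J$ we are given a finite partition of $\mathbb R^d$ into convex *cells*. The *root-cause* $\Theta$ is the pair formed by $J$ and the cell containing $W$. It takes $n\ge2$ values. The tests are generally **not** independent given $\Theta$.

**Problem Statement.** A policy selects tests one at a time, using past outcomes and possibly a random seed, and then outputs a guess. Its cost is the largest number of tests it ever performs. Its error is the probability, under the prior, that the guess differs from $\Theta$. We seek an efficient policy that competes with every policy of cost $k$ and error $\delta$.

We write $\psi$ for a set of observed test–outcome pairs, and
$$p_{\rm err}(\psi)\triangleq1-\max_\theta\mathbb P[\Theta=\theta\mid\psi].$$
Entropy $\mathbb H$ and mutual information $\mathbb I$ are measured in nats.

The model is closed under conditioning. Given $\psi$ and $J=j$, we have $W\sim N(\mu_j,S)$, where $S=(I+\sum_{e\in\psi}a_ea_e^\top)^{-1}$ does not depend on $j$. Substituting $W=\mu_J+S^{1/2}W'$ gives a model of the same form on the remaining tests. The cells stay convex, and $\kappa$ does not increase because $S\preceq I$. We call this the *model at $\psi$*.

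### 2.1 Special Cases

**Choosing the best action.** Let $J$ be constant, and let action $i$ have utility $U_i(W)=\alpha_i+\langle b_i,W\rangle$. The cells of $\Theta=\arg\max_iU_i(W)$, with ties going to the smallest index, are convex. This covers Bayesian optimization over $n$ candidates with any kernel, as well as ranking and selection with correlated normal beliefs (Frazier et al., 2009). If prior variances are at most $1$ and the noise variance is $v$, then $\kappa\le1+1/v$.

**Finite root-causes with correlated noise.** Take trivial partitions, so that $\Theta=J$. Any Gaussian noise covariance $C\succeq\lambda I$ is allowed: rescale so that $\lambda=1$, and represent $C-I$ through $W$. In the original units, $\kappa=\max_eC_{ee}/\lambda$.

**Level set estimation.** Each point of a pool has a label recording whether a Gaussian field exceeds a threshold there. Each label is a root-cause variable with two convex cells.

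## 3 The Entropy Search Algorithm

Entropy search has no parameters. In particular, its choices do not depend on $k$ or $\delta$.

> **Algorithm 1: Entropy Search**
>
> 1. Set $\psi\leftarrow\emptyset$.
> 2. Repeat $N$ times, or until no test remains: perform an unused test $e$ maximizing $\mathbb I(\Theta;X_e\mid\psi)$, and add its outcome to $\psi$.
> 3. Output $\arg\max_\theta\mathbb P[\Theta=\theta\mid\psi]$.

**A simpler score.** The analysis also applies when mutual information is replaced by
$$s_e\triangleq\mathbb E\big[\langle a_e,\mathbb E[W\mid\Theta]\rangle^2\big]+\mathbb E\big[\min\{1,(x_{J,e}-x_{J',e})^2\}\big].\tag{3.1}$$
This is computed in the model at $\psi$, with $J'$ an independent copy of $J$. For constant $J$ it is the variance of $\mathbb E[X_e\mid\Theta]$. Provided we can find the cell containing a given point, posterior sampling gives a polynomial-time implementation (§B.5).

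Our main result is the following.

**Theorem 1.** *Let $\delta\in(0,1)$ and $\varepsilon\in(0,1]$. Suppose some policy has cost $k$ and error at most $\delta$. Then Algorithm 1, with either selection score, has error at most $(1+\varepsilon)\delta$ after*
$$N=O\Big(\frac{\kappa k}{\varepsilon^2}\,\log\frac n\delta\,\log\frac2\delta\Big)$$
*tests. The implied constant is absolute.*

*The same bound holds for any number of root-cause variables $\Theta_i$ on the same hidden state, each with at most $n$ values. In that case errors and selection scores are averaged over $i$.*

For level set estimation, the overhead is thus $O(\kappa\varepsilon^{-2}\log^2\frac2\delta)$, whatever the size of the pool.

A target $Y=r(\Theta)$ may merge cells into non-convex equivalence classes. One run of Algorithm 1 serves all such targets, with an additive guarantee.

**Theorem 2.** *Consider any finite set of decisions, and any loss in $[0,1]$ that depends on the decision and on $\Theta$. After $N$ steps of Algorithm 1, the expected loss of the Bayes decision exceeds that of any policy of cost $k$ by at most*
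$$O\Big(\sqrt{\kappa k\,\mathbb H(\Theta)/N}\Big).$$

The linear dependence on $\kappa$ in Theorem 1 is necessary for entropy search. Some logarithmic factor is necessary for every efficient policy, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Appendix C).

When $\kappa$ is large, it can be traded for an additive term. First perform tests with $\|a_e\|^2>1$ in the current model, until none remains. Each one at least doubles $\det(I+\sum_{e\in\psi} a_ea_e^\top)$, which is at most $(1+t\kappa/d)^d$ after $t$ tests. This phase therefore takes $O(d\log2\kappa)$ tests, after which the proofs apply with $\kappa=2$.

## 4 Theoretical Analysis

**Conditioning on a Convex Cell.** The difficulty is that a test might reveal nothing about $\Theta$ and still tell the optimal policy where to look next. Bounds that hold *on average* for each fixed design cannot exclude this, because an adaptive policy matches its design to the outcomes. We therefore prove a bound that holds at *every* outcome.

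**Lemma 3.** *Let $K$ be convex with positive Gaussian measure. Put*
$$u=\mathbb E[W\mid W\in K],\qquad D=I-\operatorname{Cov}(W\mid W\in K).$$
*Then $D\succeq0$. For a matrix $M$ and independent standard normal noise $\xi$, let $p$ be the density of $MW+\xi$ given $W\in K$. Let $q$ be the density of $N(Mu,I+MM^\top)$. Then for all $x$,*
$$p(x)\le q(x)\exp\big(\tfrac32\operatorname{tr}(MDM^\top)\big).$$

Thus conditioning on $K$ resembles shifting the prior by $u$. The discrepancy is a sum over the tests performed, and it does not depend on their outcomes.

**From Fixed Designs to Adaptive Policies.** Given numbers $\nu_e$, let $Q$ be the reference law under which
$$X_e=\nu_e+\langle a_e,W\rangle+\xi_e .$$
For a policy $\pi$, let $\tau_\theta$ be the total variation distance between the law of its transcript given $\Theta=\theta$ and the law of its transcript under $Q$. Transcripts include the seed. Define
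$$\operatorname{sep}(\pi)\triangleq\mathbb E[\tau_\Theta^2].$$

For $\theta=(j,K)$, take $u_\theta,D_\theta$ from Lemma 3, and put
$$c_{\theta,e}\triangleq a_e^\top D_\theta a_e+\big(x_{j,e}+\langle a_e,u_\theta\rangle-\nu_e\big)^2 .$$

**Lemma 4.** *For every policy and every $\theta$,*
$$\tau_\theta^2\le49\sum_eQ[\pi\text{ performs }e]\,\min\{1,c_{\theta,e}\}.$$

The probabilities on the right do not depend on $\theta$, so we can average over root-causes one test at a time.

**Bounding the One-step Gain.** The cells partition the space. Variance lost inside the cells must therefore reappear as variance between their means, and a single test detects the latter.

**Lemma 5.** *The $\nu_e$ can be chosen, independently of the partitions, so that for all $e$,*
$$\mathbb E\min\{1,c_{\Theta,e}\}\le3s_e\qquad\text{and}\qquad s_e\le18\kappa\,\mathbb I(\Theta;X_e).$$

Let $e^*$ maximize either selection score. In both cases $\mathbb I(\Theta;X_{e^*})\ge\max_es_e/(18\kappa)$. Lemmas 4 and 5 give our key inequality: for every policy of cost $k$,
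$$\operatorname{sep}(\pi)\le147\,k\max_es_e\le C_0\,\kappa k\,\mathbb I(\Theta;X_{e^*}),\qquad C_0\triangleq2646.\tag{4.1}$$

**Relating Separation to Error.** A policy can reduce the error only by separating root-causes.

**Lemma 6.** *If $\pi$ has error $\delta$ and $p_{\rm err}=p_{\rm err}(\emptyset)$, then*
$$p_{\rm err}-\delta\le2\sqrt{p_{\rm err}\operatorname{sep}(\pi)}.$$

We apply these statements in the model at each state reached by Algorithm 1. While its error exceeds $(1+\varepsilon)\delta$, its expected information gain is at least a constant multiple of that error times $\varepsilon^2/(\kappa k)$. Fano's inequality limits the entropy that remains, so the error must halve at regular intervals.

## 5 Bayesian Optimization with Simple Regret

When many actions are nearly tied, identifying the best one asks for more than is needed. Consider the first special case in §2.1, and let $F=\max_iU_i$. The *simple regret* of a policy with output $\hat\imath$ is $\mathbb E[F(W)-U_{\hat\imath}(W)]$.

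**The selection rule.** In the model at $\psi$, define
$$H\triangleq\mathbb E[Wb_\Theta^\top],\qquad G(\psi)\triangleq\operatorname{tr}H=\mathbb E[F(W)]-\mathbb E[\alpha_\Theta].$$
The quantity $G$ is the regret of an action drawn from the posterior of $\Theta$. It therefore bounds the regret of the action with the best posterior mean.

Performing $e$ moves the posterior mean of $W$ to $a_e(\langle a_e,W\rangle+\xi_e)/(1+\|a_e\|^2)$. Hence it lowers $G$ in expectation by exactly
$$\Delta_e(\psi)\triangleq\frac{a_e^\top Ha_e}{1+\|a_e\|^2}.\tag{5.1}$$
Our rule performs an unused test maximizing $\Delta_e$, and finally outputs the action with the best posterior mean. Estimating $H$ requires only posterior samples and their maximizers.

**Theorem 7.** *Let $\sigma$ be the largest prior standard deviation of a difference $U_i-U_{i'}$. Suppose some policy has cost $k\ge1$ and simple regret at most $\rho\in(0,\sigma]$. Put $L=1+\ln(n\sigma/\rho)$. Then after $\lceil24\kappa kL^2\rceil$ tests, the rule (5.1) has simple regret at most $37L\rho$.*

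## 6 Related Work

**Competitive active learning.** The closest results are those of Chen et al. (2015) and Chen, Hassani and Krause (2016). We follow their strategy of comparing one greedy step with a whole optimal policy restarted at the current posterior. Our noise model is different and does not contain their bit-flip model.

Later approximation algorithms for noisy tests also assume independence given the hypothesis (Gan et al., 2021; Jia et al., 2024). Price and Zhou (2023) allow adversarial noise against a minimax benchmark, with an overhead logarithmic in a covering number of the whole class. For logistic regression, Zhou et al. (2025) obtain a bound polynomial in both the optimal cost and the dimension.

**Gaussian models.** Bounds for Gaussian process optimization and level set estimation are usually stated through the maximal information gain about the entire function (Srinivas et al., 2010; Gotovos et al., 2013). They do not compare with the optimal policy for the given prior. Fiez et al. (2019) give instance-dependent guarantees against policies that must be correct for every parameter. Mussmann (2026) bounds the approximation ratio of greedy selection for Bayesian linear regression. In that problem the posterior risk does not depend on the outcomes.

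**Tools.** Variance lower bounds on information, as in (3.1), are used by Russo and Van Roy (2018). The matrix $D$ is closely related to the convex influences of De et al. (2022). Averaging a tangent-plane inequality is a classical way to bound a log-concave density (compare Fradelizi, 1997).

Lemma 4 plays the role that Hellinger subadditivity plays for independent observations (Jayram, 2009; Foster et al., 2021). The proof of Theorem 7 borrows the idea of resampling what a policy has learned from O'Donnell et al. (2005), and a surface area argument from Nazarov (2003).

## 7 Conclusion

We have shown that myopic information gathering is competitive with optimal planning in Gaussian models with convex root-cause cells. The covariance enters only through the signal-to-noise ratio of individual tests.

Several questions remain open. Our proofs use Gaussian posteriors and do not cover probit or logistic observations. For non-convex equivalence classes, Theorem 2 is polynomial rather than logarithmic in the inverse accuracy. We also do not know whether the factor $L$ in the regret of Theorem 7 is necessary.

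## A Table of Notation

| Symbol | Meaning |
|---|---|
| $J,W$ | discrete and Gaussian parts of the hidden state |
| $\Theta,n$ | root-cause and its number of values |
| $\kappa$ | $1+\max_e\lVert a_e\rVert^2$ |
| $u_\theta,D_\theta$ | mean and covariance deficit of $W$ given $\theta$ |
| $P_\theta,Q$ | law of the outcomes given $\theta$, and the reference law |
| $\tau_\theta,\operatorname{sep}(\pi)$ | distance between transcript laws, and its mean square |
| $s_e,\Delta_e$ | selection scores (3.1) and (5.1) |

## B The Analysis Framework

Besides standard information inequalities, we use three published results.

- **Prékopa (1973).** Marginals, and hence convolutions, of log-concave functions are log-concave.
- **Hargé (2004).** If $V$ has mean zero and a log-concave density with respect to the law of $W\sim N(0,I)$, then $\mathbb E\phi(V)\le\mathbb E\phi(W)$ for every convex $\phi$.
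- **Strassen (1965).** If integrable random vectors satisfy $\mathbb E\phi(V)\le\mathbb E\phi(W)$ for every convex $\phi$, then they can be coupled so that $\mathbb E[W\mid V]=V$.

### B.1 Proof of Lemma 3: A Pointwise Likelihood Bound

Let $V$ have the law of $W-u$ given $W\in K$. It has mean zero, and its density with respect to $N(0,I)$ is
$$g(v)=\frac{\mathbf 1_K(v+u)\,e^{-\langle u,v\rangle-\|u\|^2/2}}{\mathbb P[W\in K]},$$
which is log-concave. After translating by $Mu$, we may take $p$ to be the density of $X=MV+\xi$ and $q$ that of $N(0,C)$, where $C=I+MM^\top$.

*The average of the log-likelihood ratio.* By the theorems of Hargé and Strassen, we can couple $V$ and $W$ with $\mathbb E[W\mid V]=V$. Then
$$\mathbb E[(W-V)(W-V)^\top]=I-\operatorname{Cov}V=D,$$
so $D\succeq0$. Joint convexity of relative entropy gives
$$\mathrm{KL}(p\|q)\le\mathbb E\,\mathrm{KL}\big(N(MV,I)\,\|\,N(MW,I)\big)=\tfrac12\operatorname{tr}(MDM^\top).\tag{B.1}$$

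*Its maximum.* We have
$$\frac{p(x)}{q(x)}=\mathbb E[g(W)\mid MW+\xi=x]=\mathbb E\,g(M^\top C^{-1}x+Z),\qquad Z\sim N\big(0,(I+M^\top M)^{-1}\big).$$
By Prékopa's theorem, the smooth function $f=\ln(p/q)$ is concave. Hence, for every $x$,
$$f(x)\le\mathbb Ef(X)+\langle\mathbb E\nabla f(X),x\rangle-\mathbb E\langle\nabla f(X),X\rangle.\tag{B.2}$$

Differentiating the Gaussian convolution $p$ gives
$$\nabla f(X)=C^{-1}X-\mathbb E[\xi\mid X].$$
This has mean zero, so the term involving $x$ in (B.2) vanishes. If $M$ has $t$ rows, then $\mathbb E\langle\xi,X\rangle=t$. Also $\operatorname{Cov}X=C-MDM^\top$. Therefore
$$-\mathbb E\langle\nabla f(X),X\rangle=t-\operatorname{tr}(C^{-1}\operatorname{Cov}X)=\operatorname{tr}(C^{-1}MDM^\top)\le\operatorname{tr}(MDM^\top).$$
Finally, $\mathbb Ef(X)=\mathrm{KL}(p\|q)$. Combining (B.1) and (B.2) proves the lemma. ∎

### B.2 Proof of Lemma 4: Adaptive Policies

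Fix $\theta=(j,K)$. Let $T$ be the sum of $c_{\theta,e}$ over the tests performed by $\pi$, and put $\beta=\mathbb E_Q\min\{1,T\}$. Since $\min\{1,\cdot\}$ is subadditive, it suffices to show $\tau_\theta\le7\sqrt\beta$.

Let $\pi'$ follow $\pi$, but halt just *before* any test that would bring the running sum above $1$. Its final sum $T'$ satisfies
$$T'\le1,\qquad \mathbb E_QT'\le\beta,\qquad Q[\pi'\text{ halts early}]\le\beta.$$

Let $Q_\theta$ be the reference law with $\nu_e$ replaced by $x_{j,e}+\langle a_e,u_\theta\rangle$. On transcripts of $\pi'$, write
$$R=\frac{dP_\theta}{dQ},\qquad R_1=\frac{dQ_\theta}{dQ}.$$
The policy's choices are functions of its seed and past outcomes. The likelihood ratio of a transcript therefore equals that of the same outcomes under the fixed design consisting of the same tests. Applying Lemma 3 to this design gives $R\le R_1e^{3T'/2}$ on every transcript. Since $T'\le1$,
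$$(R-1)_+\le e^{3T'/2}(R_1-1)_++\big(e^{3T'/2}-1\big)\le4.5\,(R_1-1)_++3.5\,T'.$$

To compare $Q$ with $Q_\theta$, reveal $W$, which has the same law under both. Each test then contributes half its squared mean difference to the relative entropy. By the chain rule and data processing, $\mathrm{KL}(Q\|Q_\theta)\le\beta/2$ on transcripts of $\pi'$. Pinsker's inequality gives $\mathbb E_Q(R_1-1)_+\le\sqrt\beta/2$. The total variation distance between $P_\theta$ and $Q$ for $\pi'$ is thus at most $2.25\sqrt\beta+3.5\beta$.

For any event $B$ of the transcript of $\pi$, the event "$B$ occurs or $\pi'$ halts early" is determined by the transcript of $\pi'$. Hence
$$P_\theta[B]\le Q[B]+\beta+2.25\sqrt\beta+3.5\beta\le Q[B]+7\sqrt\beta,$$
where we used $\beta\le1$. ∎

### B.3 Proof of Lemma 5: The One-step Gain

Write $s_e=s'+s''$ for the two terms of (3.1). By averaging over $J'$, we can choose $\nu_e$ among the values $x_{j,e}$ so that
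$$\mathbb E\min\{1,(x_{J,e}-\nu_e)^2\}\le s''.$$
The law of total covariance for $W$ gives $\mathbb ED_\Theta=\mathbb E[u_\Theta u_\Theta^\top]$. Moreover,
$$\min\{1,c_{\theta,e}\}\le a_e^\top D_\theta a_e+2\langle a_e,u_\theta\rangle^2+2\min\{1,(x_{j,e}-\nu_e)^2\}.$$
Taking expectations bounds the left side by $3s'+2s''$. This proves the first claim.

For the second, use the chain rule
$$\mathbb I(\Theta;X_e)=\mathbb I(\Theta;X_e\mid J)+\mathbb I(J;X_e).$$
Given $J$, the outcome is Gaussian with variance $v\le\kappa$. By the Donsker–Varadhan formula with a linear function, any law whose mean differs from that of this Gaussian by $z$ has relative entropy at least $z^2/(2v)$ from it. So
$$\mathbb I(\Theta;X_e\mid J)\ge\frac{s'}{2\kappa}.$$

Next let $h^2(p,q)=1-\int\sqrt{pq}$. Then $h$ is a metric and $h^2\le\mathrm{KL}/2$. The triangle inequality through the marginal law of $X_e$ gives
$$\mathbb E\,h^2\big(N(x_{J,e},v),N(x_{J',e},v)\big)\le2\,\mathbb I(J;X_e).$$
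For means at distance $z$, we have $h^2=1-e^{-z^2/(8v)}\ge\min\{1,z^2\}/(9\kappa)$. Thus $s''\le18\kappa\,\mathbb I(J;X_e)$, and the second claim follows. ∎

### B.4 Proof of Lemma 6: Relating Separation to Error

Let $p_\theta$ be the prior, let $*$ be a most probable root-cause, and let $B_\theta$ be the event that $\pi$ outputs $\theta$. Then
$$p_{\rm err}-\delta=\sum_\theta p_\theta P_\theta[B_\theta]-p_* .$$

If $p_*<1/2$, use $\sum_\theta p_\theta Q[B_\theta]\le p_*$. The right side is then at most
$$\mathbb E\tau_\Theta\le\sqrt{\operatorname{sep}(\pi)}\le\sqrt{2p_{\rm err}\operatorname{sep}(\pi)}.$$

If $p_*\ge1/2$, the right side equals
$$\sum_{\theta\ne*}\big(p_\theta P_\theta[B_\theta]-p_*P_*[B_\theta]\big)\le\sum_{\theta\ne*}p_\theta\tau_\theta+p_{\rm err}\tau_* .$$
Each of the two terms is at most $\sqrt{p_{\rm err}\operatorname{sep}(\pi)}$. The first bound is Cauchy–Schwarz, and the second uses $p_{\rm err}\le p_*$. ∎

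### B.5 Proofs of Theorems 1 and 2: Near-optimality of Entropy Search

Let $\psi_\ell$ be the observations after $\ell$ steps. If the tests run out, further steps do nothing. Let $r_\ell$ be the expected value of $p_{\rm err}(\psi_\ell)$, and let $h_\ell$ be the expected posterior entropy of $\Theta$. Both sequences are nonincreasing.

Run the comparison policy after $\psi_\ell$, supplying the recorded outcome whenever it requests a test already performed. This defines a policy $\pi_{\psi_\ell}$ of cost at most $k$ in the model at $\psi_\ell$. Its output is that of the original policy, so its conditional errors average to at most $\delta$. By (4.1),
$$\mathbb E\operatorname{sep}(\pi_{\psi_\ell})\le C_0\kappa k\,(h_\ell-h_{\ell+1}).\tag{B.3}$$

**Proof of Theorem 1.** Lemma 6, Cauchy–Schwarz and (B.3) give
$$r_\ell-\delta\le2\sqrt{r_\ell\,C_0\kappa k\,(h_\ell-h_{\ell+1})}.$$
If $r_\ell>(1+\varepsilon)\delta$, the left side is at least $\varepsilon r_\ell/2$. In that case
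$$r_\ell\le A\,(h_\ell-h_{\ell+1}),\qquad A\triangleq16C_0\kappa k/\varepsilon^2.\tag{B.4}$$
In the same case, Fano's inequality gives
$$h_\ell\le r_\ell\big(1+\ln(n/r_\ell)\big)\le r_\ell L_0,\qquad L_0\triangleq1+\ln(n/\delta).$$

Put $t=\lceil2AL_0\rceil$. If $r_{\ell+t}>(1+\varepsilon)\delta$, summing (B.4) over $t$ steps yields
$$t\,r_{\ell+t}\le Ah_\ell\le AL_0r_\ell,$$
so $r_{\ell+t}\le r_\ell/2$. After $\lceil\log_2(1/\delta)\rceil$ such blocks, the error is at most $(1+\varepsilon)\delta$.

With several root-cause variables, $Q$ is the same for all of them. We may therefore average Lemmas 4 and 5 over $i$ before maximizing over $e$, which gives (4.1) for the averaged quantities. The rest is unchanged once all expectations include a uniformly random $i$. ∎

**Proof of Theorem 2.** Under $Q$, the law of the output does not depend on $\theta$. Hence, at any $\psi$, the expected loss of $\pi_\psi$ is at least the current Bayes loss minus $\mathbb E\tau_\Theta$, and $\mathbb E\tau_\Theta\le\sqrt{\operatorname{sep}(\pi_\psi)}$.

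Some $\ell<N$ has $h_\ell-h_{\ell+1}\le\mathbb H(\Theta)/N$. By (B.3), the excess loss at that step is at most $\sqrt{C_0\kappa k\,\mathbb H(\Theta)/N}$. Further observations cannot increase the expected Bayes loss. ∎

**Implementation by sampling.** Suppose the chosen test maximizes $s_e$ up to an expected additive error $\zeta$. This adds $147k\zeta$ to the right side of (B.3). If $147k\zeta\le\varepsilon^2\delta/32$, then (B.4) holds with $2A$ in place of $A$.

The second term of (3.1) is an explicit finite sum. The first is
$$\sum_\theta\frac{\big(\mathbb E[\mathbf 1_{\Theta=\theta}\langle a_e,W\rangle]\big)^2}{p_\theta}.$$
By Cauchy–Schwarz, the summand for $\theta$ is at most $\kappa\sqrt{3p_\theta}$. Cells with $p_\theta=O((\zeta/n\kappa)^2)$ can therefore be dropped. The remaining summands are ratios of means of variables with variance at most $\kappa$, and their denominators are inverse-polynomially large. So $\operatorname{poly}(m,n,\kappa,1/\zeta)$ posterior samples per step suffice. Sampling also gives the final guess, with an additional error of at most $\varepsilon\delta$, which is absorbed by halving $\varepsilon$.

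### B.6 Proof of Theorem 7: Simple Regret

Work in the model at $\psi$. The matrix $H$ is the Hessian at $0$ of the convex function $x\mapsto\mathbb EF(x+W)$, so it is symmetric and positive semidefinite.

Restart the comparison policy as in §B.5, and call its conditional regret $\rho(\psi)$. Its final posterior is $N(\mu,S)$, where
$$I-S\preceq\sum_{e\text{ performed}}a_ea_e^\top .$$
Write $W=\mu+V$, and define
$$R(t)\triangleq\mathbb E[F(\mu+tV)\mid\text{transcript}]-F(\mu).$$
Since $R(1)$ is the least possible posterior regret, $\mathbb ER(1)\le\rho(\psi)$.

**Step 1: resampling what was learned.** Given the transcript, draw $V'\sim N(0,I-S)$ independently of $V$. Then $W'=V+V'$ is standard normal and independent of the transcript. Moreover,
$$\mathbb E[V\mid W',\text{transcript}]=SW'.$$
Let $\Theta'$ be the best action at $W'$. We have
$$F(\mu+tV)\ge\alpha_{\Theta'}+\langle b_{\Theta'},\mu\rangle+t\langle b_{\Theta'},V\rangle .$$
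The middle term has mean zero, by independence and $\mathbb E\mu=0$. The last has mean $t\,\mathbb E\operatorname{tr}(SH)$. Subtracting $\mathbb EF(W)=\mathbb E\alpha_\Theta+G$ gives, for $t\ge1$,
$$\mathbb E[R(t)-R(1)]\ge(t-1)G-t\,\mathbb E\operatorname{tr}\big((I-S)H\big)\ge(t-1)G-t\kappa k\max_e\Delta_e.\tag{B.5}$$

**Step 2: a slight inflation changes the regret little.** Set $t=1+1/(12L)$ and $\Lambda=\sqrt{2L}$. We show that for every transcript,
$$R(t)\le3R(1)+\rho.\tag{B.6}$$

Let $*$ maximize $U_i(\mu)$. Put $g_i=F(\mu)-U_i(\mu)\ge0$ and $V_i=\langle b_i-b_*,V\rangle$, whose standard deviation is $\sigma_i\le\sigma$. Then
$$R(t)=\int_0^\infty\mathbb P\big[\exists i:\ V_i/\sigma_i>z_i/t\big]\,dx,\qquad z_i\triangleq\frac{g_i+x}{\sigma_i},$$
where indices with $\sigma_i=0$ are omitted.

If $z_i>2\Lambda$, the event for $i$ implies $V_i>\Lambda\sigma_i$ and $x<2V_i$. The total contribution of such indices to the integral is at most
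$$\sum_i\mathbb E[2V_i;\,V_i>\Lambda\sigma_i]\le n\sigma e^{-L}\le\rho .$$

For the other indices, fix $x$ and define
$$q(y)=\mathbb P\big[\exists i\text{ with }z_i\le2\Lambda:\ V_i/\sigma_i>z_i-y\big],\qquad y\ge0.$$
In standard normal coordinates, this is the measure of the complement of a polyhedron. The function $q$ is Lipschitz, and almost everywhere $q'$ is the total Gaussian area of the facets.

The outward normal prisms over distinct facets are disjoint and lie in the complement. For a facet at offset $z\le2\Lambda$, the prism has measure equal to the facet's area times
$$e^{z^2/2}\int_z^\infty e^{-w^2/2}\,dw\ge\frac1{1+2\Lambda}.$$
Hence $q'\le(1+2\Lambda)q$. For these indices $z_i/t\ge z_i-2\Lambda(t-1)$, and $2\Lambda(1+2\Lambda)(t-1)\le1$. Their contribution at level $x$ is thus at most $\exp(1)\,q(0)$. Since $\int_0^\infty q(0)\,dx\le R(1)$, we obtain (B.6).

**Step 3: the recursion.** Let $G_\ell=\mathbb EG(\psi_\ell)$ under the rule (5.1). Averaging (B.5) and (B.6) over $\psi_\ell$ gives
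$$\frac{G_\ell}{12L}\le3\rho+2\kappa k\,(G_\ell-G_{\ell+1}).$$
Equivalently,
$$G_{\ell+1}-36L\rho\le\Big(1-\frac1{24\kappa kL}\Big)(G_\ell-36L\rho).$$
Initially,
$$G_0\le\mathbb E\max_i\langle b_i-b_1,W\rangle\le\sigma\sqrt{2\ln n}\le\rho e^L.$$
After $\lceil24\kappa kL^2\rceil$ steps we therefore have $G_\ell\le36L\rho+\rho\le37L\rho$. ∎

## C Examples and Limits of the Guarantees

### C.1 A Bad Example for Fixed Designs

Give each internal node of a complete binary tree of depth $h$ its own coordinate of $W$. Start at the root and move according to the sign of the current coordinate. Let $\Theta$ be the leaf reached, so that there are $n=2^h$ convex cells. Tests measure single coordinates with unit noise and may be repeated, so $\kappa=2$.

Measuring a coordinate $t$ times gives its sign with error $\pi^{-1}\arctan(t^{-1/2})$. An adaptive policy thus attains error $0.1$ with $O(h^3)$ tests, and Theorem 1 gives entropy search error $0.2$ with $O(h^4)$ tests.

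A fixed design of $N$ tests misses the last coordinate on the true path with probability at least $1-2N/n$, and then errs with probability at least $1/2$. It needs $\Omega(n)$ tests. The same applies to maximizing predictive variance, or information about all of $W$, since here neither rule depends on the outcomes.

### C.2 Entropy Search Must Pay the Factor $\kappa$

This is an instance of the suppressor effect in regression (Das and Kempe, 2008). Let $d=2$, $\Theta=\operatorname{sign}W_2$ and $\lambda\ge1$. Provide many copies of three tests:
$$a_+=(\sqrt\lambda,1),\qquad a_-=(\sqrt\lambda,-1),\qquad a_0=(0,1/\sqrt\lambda).$$
Here $\kappa=\lambda+2$.

As long as only $a_0$ has been used, $a_\pm$ measures $W_2$ with noise variance $\lambda+1$, while $a_0$ does so with variance $\lambda$. Entropy search therefore keeps choosing $a_0$, and collects precision $N/\lambda$ in $N$ steps. Differencing $k/2$ pairs $a_+,a_-$ collects precision $k$. For even $k\ge4$, the error formula in §C.1 shows that entropy search needs $N=\Omega(\kappa k)$ tests to come within a factor $2$ of that policy's error.

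### C.3 Efficient Policies Must Pay a Logarithm

It is NP-hard to approximate within $o(\log n)$ the least height of a decision tree that identifies one of $n$ hypotheses by noise-free binary tests (Laber and Nogueira, 2004).

Given such an instance, let $\Theta=J$ be uniform and let $a_e=0$, so that $\kappa=1$. Scale the binary outcomes $x_{j,e}$ until rounding recovers all of them except with probability $\delta=1/(10n)$. A tree of height $k$ then gives a policy of cost $k$ and error at most $\delta$.

Conversely, take a policy of cost $N$ and error at most $2\delta$, and draw its seed and the noise vector once. With probability at least $4/5$, it is then correct for all $n$ values of $J$. With the noise fixed, each test has two possible outcomes, so the policy defines a valid tree of height at most $N$. An efficient policy with overhead $o(\log n)$ would therefore imply $\mathrm{NP}\subseteq\mathrm{BPP}$.
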